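# Every Decomposed Contrastive Bound Contains a Decoder: Computational Limits of Mutual Information Estimation by the Chain Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

InfoNCE with $K$ candidates measures at most $\log K$ nats of mutual information (MI). Splitting one view into $N$ subviews and drawing conditional negatives raises this ceiling to $N\log K$. This suggests that a cheap critic might suffice to measure large MI cheaply. We determine when that is possible. For every distribution, decomposition and choice of critics, we construct a sampler that generates the subviews from the other view. It makes three times as many critic calls as the contrastive bound, and its log-likelihood gain is at least the value of that bound.

A tight law follows. If critics read their input through a given class of tests, the largest decomposed bound using $W$ tests is, up to universal constants, the logarithm of the number of inputs that a decision tree of depth $W$ can separate. It is linear in $W$ when the associated Littlestone dimension is infinite, and at most logarithmic otherwise. For general polynomial-size critics, an entropic Diffie–Hellman assumption gives a source with at least $n$ bits of MI and an efficiently computable density ratio on which every decomposition of either view captures $O(\log n)$ nats, even with exact conditional negatives.

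## 1 Introduction

Recognizing that two observations belong together is often much easier than producing one from the other. Contrastive learning exploits this difference: a critic only has to pick the true partner of $x$ from $K$ candidates. The resulting InfoNCE bound on $I(x;y)$ cannot exceed $\log K$ (Oord et al., 2018; Poole et al., 2019). A logarithmic ceiling in fact applies to every distribution-free, high-confidence lower bound computed from independent pairs (McAllester & Stratos, 2020).

Sordoni et al. (2021) proposed a way around this ceiling. Their method, DEMI, reveals $x$ through a sequence of subviews and bounds each term of the chain rule contrastively, with negatives conditioned on the previous subview. Conditional negatives fall outside the model of McAllester and Stratos, and the sum can approach $N\log K$. Sordoni et al. treat the supply of these negatives as the main obstacle and develop several approximations for it.

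Suppose that this obstacle is removed, so that exact conditional negatives and arbitrary subviews are free. Does the ability to recognize matching pairs then suffice to measure their MI efficiently? We show that it does not, and we identify the missing resource. A decomposed bound is large only when its critics can be used to generate.

The paper has four results.

- **Critics yield decoders.** Every decomposed bound is dominated by the likelihood bound of a decoder making three times as many critic calls. Conversely, token-by-token decoders yield decomposed bounds (Proposition 1).
- **A tight law for the cost.** For every class of tests available to the critics, we determine the largest decomposed bound of a given cost up to universal constants. With equality tests, decomposition improves this ceiling by at most $\log4$ nats over plain InfoNCE of the same cost (Proposition 2).
- **A barrier for all efficient critics.** Under cryptographic assumptions, there are sources with an efficient optimal critic on which every efficient decomposed bound misses almost all of the MI (Propositions 3 and 4).
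- **Dot-product critics.** With a shared key encoder and temperature $\tau$, the ceiling is of order $\min\{N\log K,\sqrt N/\tau\}$ (Proposition 5).

Only the third result uses unproved assumptions.

## 2 Problem Setting

A *source* is a finitely supported distribution $p(x,y)$. Logarithms are natural. A *decomposition* of $x$ is a sequence of finite-valued subviews $x^0,x^1,\dots,x^N$, produced from $x$ with independent randomness. The subview $x^0$ is constant, and each $x^j$ determines $x^{j-1}$. We impose no computational restriction on the subviews.

### 2.1 Decomposed InfoNCE Bound

Given critics $\phi_j$ and integers $K_j\ge2$, let

$$
I_{\mathrm{DEMI}}=\sum_{j=1}^N\mathbb E\left[\log\frac{e^{\phi_j(x^j,y_1)}}{\frac1{K_j}\sum_{k=1}^{K_j}e^{\phi_j(x^j,y_k)}}\right]. \tag{1}
$$

In term $j$, the pair $(x^j,y_1)$ follows the source. Given $x^{j-1}$, the negatives $y_2,\dots,y_{K_j}$ are fresh independent draws from $p(y\mid x^{j-1})$. Critics may take the value $-\infty$. If all scores are $-\infty$, their softmax is taken to be uniform. Sordoni et al. (2021) show that

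$$
I_{\mathrm{DEMI}}\le\min\Big\{I(x;y),\ \sum_j\log K_j\Big\}.
$$

Their variational version draws negatives from proposals $\nu_j(y\mid x^{j-1})$ and subtracts $\mathbb E\,\mathrm{KL}(p(y\mid x^{j-1})\,\|\,\nu_j)$ from term $j$. We denote that sum by $I_{\mathrm{VAR}}$. It equals $I_{\mathrm{DEMI}}$ when the proposals are exact.

### 2.2 Decoder Bound

A *decoder* receives $y$ and generates the subviews in order, using kernels $R_j(x^j\mid x^{j-1},y)$. Write $R(x^N\mid y)$ for the law of its output. Its likelihood gain is

$$
I_{\mathrm{DEC}}=\mathbb E\log\frac{R(x^N\mid y)}{p(x^N)}=\sum_{j=1}^N\mathbb E\log\frac{R_j(x^j\mid x^{j-1},y)}{p(x^j\mid x^{j-1})}, \tag{2}
$$

with expectations under the source. This is the MI lower bound of Barber & Agakov (2003).

## 3 From Critics to Decoders

It is known that one InfoNCE term corresponds to a sampler for $y$, which resamples candidates according to their scores (Lawson et al., 2019; Sordoni et al., 2021, Appendix A.1). These samplers do not compose cheaply, because each needs many fresh candidates from the previous level.

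We resample in the opposite direction. Holding $y$ fixed, we draw several possible next subviews and let the critic choose one. These steps compose at additive cost, and no value is lost in the reversal.

**Proposition 1 (Decoder Extraction).** *For every source and decomposition, the following hold.*

1. *For any critics, there is a decoder with*
$$I_{\mathrm{DEC}}\ge I_{\mathrm{DEMI}}.$$
*At step $j$, it accesses $y$ only through $3K_j$ evaluations of $\phi_j(\cdot,y)$.*
2. *For any critics and proposals, there is a decoder with $I_{\mathrm{DEC}}\ge I_{\mathrm{VAR}}-1$. At step $j$, it uses only $NK_j$ draws from $p(x^j\mid x^{j-1})$, $K_j-1$ draws from $\nu_j$, and $NK_j^2$ critic evaluations, followed by softmax weighting and resampling.*
3. *Conversely, take any decoder. Suppose that at each step either $R_j=p(\cdot\mid x^{j-1})$, or $x^j$ has at most $V$ possible values given $x^{j-1}$. Then the critics $\phi_j=\log[R_j(x^j\mid x^{j-1},y)/p(x^j\mid x^{j-1})]$ satisfy*
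$$I_{\mathrm{DEMI}}\ge I_{\mathrm{DEC}}-\sum_j\frac{V-1}{K_j}.$$

The proof is in Sec. A.2. The first decoder recalibrates scores using tables that depend on the source. The second needs no tables, so it is efficient whenever the critics and samplers are.

Both decoders can be put in the form required by part 3 by inserting their candidate lists as extra subviews. Thus, up to one nat and a polynomial number of calls, decomposed contrastive bounds and next-token likelihood gains measure the same thing.

For masking, the decoder is an inversion algorithm.

**Corollary 1 (Inversion).** *Let $x$ be uniform on $\{0,1\}^n$, and let $p(y\mid x)$ be samplable in polynomial time. Let the subviews unmask prescribed numbers of coordinates, in a fixed or uniformly random order. If the critics run in polynomial time and $\sum_jK_j$ is polynomial, then a polynomial-time algorithm recovers $x$ from $y$ with probability at least $2^{-n}e^{I_{\mathrm{DEMI}}-2}$.*

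For example, let $y=f(x)$ for an injective one-way function $f$. The optimal critic for the full pair just checks $f(x)=y$. Nevertheless, no such masking scheme comes within $O(\log n)$ nats of the MI.

## 4 The Capacity of Decomposed Estimation

We now allow arbitrary decompositions and restrict only how the critics read $y$.

### 4.1 Query-Bounded Critics

Let $\mathcal F$ be any class of binary tests on a set $\mathcal Y$. These might be pixels, thresholded features, or calls to a black-box matching function. Suppose that, for each value of $x^j$, the map $y\mapsto\phi_j(x^j,y)$ is computed by a decision tree of depth at most $S_j$ with tests from $\mathcal F$. The tree and its leaf values may depend arbitrarily on $x^j$. One sample of (1) then uses at most $\sum_jK_jS_j$ tests.

Define $\mathrm{Cap}_{\mathcal F}(W)$ as the supremum of (1) over all sources, decompositions and critics with $\sum_jK_jS_j\le W$.

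Let $\Gamma(m)$ be the largest number of leaves reached by elements of $\mathcal Y$ in a decision tree of depth at most $m$. Set

$$d=\sup\{m:\Gamma(m)=2^m\}.$$

This is the Littlestone (1988) dimension of $\mathcal Y$, viewed as a class of binary functions on $\mathcal F$.

**Proposition 2 (Capacity Law).** *For every class $\mathcal F$:*

1. *$\mathrm{Cap}_{\mathcal F}(W)\le\log\Gamma(3W)$.*
2. *For all integers $m\ge1$ and $K\ge4$,*
$$\mathrm{Cap}_{\mathcal F}(4Km)\ge\Big(1-\frac3K\Big)\big(1-e^{-m/2}\big)\log\Gamma(m).$$
3. *For $W\ge24$, $\mathrm{Cap}_{\mathcal F}(W)=\Theta(\log\Gamma(W))$, with universal constants.*
4. *If $d=\infty$, the capacity is $\Theta(W)$. If $d<\infty$, it is at most $d\log(3W+1)$. For each finite $d\ge1$, some class has capacity $(1-o(1))\,d\log W$ as $W\to\infty$.*

The proof is in Sec. A.3. By part 4, the multiplier $N$ in $N\log K$ is effectively capped by a property of the critics. Subviews beyond the first $d$ can only enlarge the argument of the logarithm.

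Consider the equality tests $\mathbf 1[y=z]$ on an infinite set. For a uniform source with $x=y$, these are exactly the calls to the optimal critic. Here $\Gamma(m)=m+1$, so

$$
I_{\mathrm{DEMI}}\le\log(3W+1). \tag{3}
$$

Plain InfoNCE with $W$ candidates approaches $\log W$ as the support grows. No decomposition beats that value by more than $\log4$.

Threshold tests on the real line behave differently. They permit binary search, so $d=\infty$ and the capacity is linear. Both classes have VC dimension one.

### 4.2 Polynomial-Size Critics

A general circuit can inspect every bit of $y$, which might let it evade (3). We show that this does not always help.

Say that a decomposed bound has *budget $T$* if $\sum_jK_j\le T$ and every map $y\mapsto\phi_j(x^j,y)$ is computed by a Boolean circuit of size at most $T$, with a fixed-point output. The circuit may depend arbitrarily on $x^j$. Subviews and exact negatives remain free. Decompositions of $y$ are defined by exchanging the two views.

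Let $G_n$ be groups of prime order $q=q_n\in[2^n,2^{n+1})$, with efficient group operations and an efficient nondegenerate symmetric pairing. For $s\in\mathbb Z_q$, define

$$\mathrm{Tag}(s)=(h,h^s),\qquad h\text{ a uniform generator of }G_n.$$

**Assumption E (Entropic Diffie–Hellman).** For every sequence of distributions of $s$ whose largest probability is $n^{-\omega(1)}$, polynomial-size circuits have negligible advantage in distinguishing $\mathrm{Tag}(s)$ from the tag of a uniform element.

This is a strong assumption. It is a nonuniform version of those used by Canetti (1997) and, in pairing groups, by Abadi et al. (2013), from whom we take the tag construction.

**Proposition 3 (Logarithmic Barrier).** *Let $s$ be uniform in $\mathbb Z_q$, and let $x,y$ be independent tags of $s$.*

1. *$I(x;y)=\log q\ge n\log2$, and $p(x,y)/(p(x)p(y))$ is computable in polynomial time.*
2. *With unrestricted critics, revealing $x$ bit by bit attains $I_{\mathrm{DEMI}}\ge I(x;y)-1$ using polynomially many negatives.*
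3. *Under Assumption E, for every polynomial $T$ there is a constant $C$ such that, for all large $n$, every bound of budget $T(n)$ satisfies*
$$I_{\mathrm{DEMI}}\le C\log n,$$
*whichever view is decomposed.*

The proof is in Sec. A.4. On this source, the undecomposed bound has an efficient optimal critic but needs exponentially many negatives. The bitwise bound needs few negatives but has no efficient critics. Part 3 rules out every compromise of polynomial cost.

A polynomial gap follows from a standard assumption. The SXDH assumption states that decisional Diffie–Hellman (DDH) is hard in both source groups of an asymmetric pairing. We use it against polynomial-size circuits, with prime order $q$ as above. Write $[A]_i$ for the entrywise exponentiation of a matrix $A$ in group $i$.

**Proposition 4 (Barrier under SXDH).** *Let $a,b\ge1$ be polynomially bounded in $n$, and let $U$ be a uniform $a$-dimensional subspace of $\mathbb Z_q^{a+b}$. Let $x=[A]_1$ and $y=[B]_2$, where the columns of $A$ and $B$ are independent uniform bases of $U$ and $U^\perp$.*

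1. *$I(x;y)\ge ab\log q$, and the density ratio is computable in polynomial time.*
2. *Under SXDH, for every polynomial budget and all large $n$, decomposing $x$ yields at most $a\log q+2$ nats, and decomposing $y$ yields at most $b\log q+2$ nats.*

The proof is in Sec. A.5. For $a=b$, at most an $O(1/a)$ fraction of the MI can be captured in either direction.

### 4.3 Dot-Product Critics

The vision implementation of Sordoni et al. (2021) uses one embedding of $y$ in all of its terms. For normalized embeddings, this choice has its own ceiling.

**Proposition 5 (Shared Keys).** *Let $K_j=K$ and $\phi_j(x^j,y)=\langle f_j(x^j),g(y)\rangle/\tau$, where all embeddings lie in the unit ball of $\mathbb R^D$.*

1. *For every source and decomposition,*
$$I_{\mathrm{DEMI}}\le\min\left\{N\log K,\ \frac{\sqrt N}{\tau},\ \frac{3D}{2}\log\Big(1+\frac{\sqrt N}{\tau D}\Big)\right\}.$$
2. *With $D$ unrestricted, the supremum over sources, decompositions and embeddings is at least $\frac13\min\{N\log K,\sqrt N/\tau\}$.*

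The proof is in Sec. A.6. Capturing $I$ nats with this architecture requires $N\ge\tau^2I^2$ subviews. With two terms and $\tau=0.5$, the temperature in their CIFAR-10 experiment, (1) is at most $2.83$ nats for any number of negatives.

## 5 Related Works

The bound studied here is due to Sordoni et al. (2021). McAllester & Stratos (2020) prove a statistical limit for independent samples. Our limits permit conditional samples and charge for the work of the critics. We know of no earlier limit of this kind for decomposed bounds.

Ryu et al. (2025) identify the optimal InfoNCE value with a $K$-way Jensen–Shannon divergence and discuss its relation to skew divergences. Lemma 2 starts from that identity and proves the comparison needed for reversal. Telescoping ratios (Rhodes et al., 2020) and annealed bounds (Brekelmans et al., 2022) also use intermediate distributions, but are not of the form (1). Foresti et al. (2026) observe that high MI increases the demands on the score network in diffusion estimators. Xu et al. (2020) define usable information through restricted predictors, and Proposition 1 connects DEMI to a sequential form of that notion.

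The closest precedent for Corollary 1 is the use of stepwise rejection sampling to invert one-way functions in the theory of inaccessible entropy (Haitner et al., 2009; Agrawal et al., 2019). The sum of maximal likelihoods in Sec. A.3 is the Shtarkov (1987) sum, whose logarithm is also known as maximal leakage (Issa et al., 2020). The function $\Gamma$ and its Sauer-type bound appear in Bhaskar (2021); see also Rakhlin et al. (2015). Proposition 4 uses the lossy-mode technique of Peikert & Waters (2008).

## 6 Conclusion

Decomposition can reduce the number of negatives exponentially, but only when the critics are strong enough to drive a decoder. For query-bounded critics, decision-tree growth determines the possible saving. For general circuits, the logarithmic barrier survives exact conditional sampling under Assumption E.

These results concern the value of the bound. They do not imply that natural data resemble the hard sources, or that conditional negatives cannot improve representations for other reasons. Obtaining the full logarithmic barrier for both views from a standard assumption remains open.

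## A Derivations

### A.1 Two Lemmas

The first lemma collects two standard facts. Let $(a_1,b)$ be a finite-valued random pair, and let $\pi$ be the law of $a_1$. Draw $a_2,\dots,a_L$ independently from $\pi$, independently of the pair. For a weight $w\ge0$ with $w(a_1,b)>0$ almost surely, put

$$
\mathcal N_L(w)=\mathbb E\log\frac{w(a_1,b)}{\frac1L\sum_{l=1}^Lw(a_l,b)}.
$$

The *resampling kernel* $R_w(\cdot\mid b)$ draws $L$ fresh candidates from $\pi$ and selects one with probability proportional to $w(\cdot,b)$. If all weights vanish, it selects the first.

**Lemma 1.**

1. $\mathcal N_L(w)\ge\mathbb E\log w(a_1,b)+1-\frac1L\mathbb Ew(a_1,b)-\big(1-\frac1L\big)\mathbb Ew(a_2,b)$.
2. $\mathbb E\log[R_w(a_1\mid b)/\pi(a_1)]\ge\mathcal N_L(w)$.

*Proof.* For 1, apply $\log u\le u-1$ to the denominator. For 2, symmetry among the candidates gives, whenever $w(a,b)>0$,

$$
\frac{R_w(a\mid b)}{\pi(a)}=\mathbb E_{a_2,\dots,a_L}\frac{L\,w(a,b)}{w(a,b)+\sum_{l\ge2}w(a_l,b)}.
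$$

Take logarithms and apply Jensen's inequality. ∎

Next, let $P\ll Q$ be distributions on a finite set, and let $K\ge2$. Draw an index $i$ uniformly from $\{1,\dots,K\}$. Given $i$, draw $t_i\sim P$ and all other $t_k\sim Q$ independently. Define

$$J_K(P\|Q)=I(i;t_1,\dots,t_K).$$

**Lemma 2.**

1. *If $G$ is a probability vector computed from $t_1,\dots,t_K$ and independent randomness, then*
$$\mathbb E\log(KG_i)\le J_K(P\|Q)\le\mathrm{KL}(P\|Q).$$
*The softmax of the scores $\log(P(t_k)/Q(t_k))$ attains $J_K$.*
2. *For $L=3K$,*
$$J_K(P\|Q)\le\mathrm{KL}\Big(P\,\Big\|\,\tfrac1LP+\big(1-\tfrac1L\big)Q\Big).$$

*Proof.* The expected log score is maximized by the posterior of $i$, which is the stated softmax. Its value is $J_K$. If $\mu$ is the law of $(t_1,\dots,t_K)$, then

$$
J_K(P\|Q)=\mathrm{KL}(P\|Q)-\mathrm{KL}(\mu\|Q^{\otimes K}). \tag{4}
$$

This proves 1.

For 2, put $s=P/Q-1$, so that $s\ge-1$ and $\mathbb E_Qs=0$. Each marginal of $\mu$ has density $1+s/K$ with respect to $Q$. Subadditivity of entropy therefore gives

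$$
\mathrm{KL}(\mu\|Q^{\otimes K})\ge\mathbb E_Q\big[(K+s)\log(1+s/K)\big].
$$

The right side of the claim equals $\mathrm{KL}(P\|Q)-\mathbb E_Q[(1+s)\log(1+s/L)]$. By (4) and $\mathbb E_Qs=0$, it suffices to show that

$$
u(s)=(K+s)\log(1+s/K)-(1+s)\log(1+s/L)-s+s/L
$$

is nonnegative on $[-1,\infty)$. Differentiating,

$$
u'(s)=\log\frac{1+s/K}{1+s/L}-\frac{1+s}{L+s}+\frac1L,
\qquad
u''(s)=\frac{L^2-2LK+K-(K-1)s}{(K+s)(L+s)^2}.
$$

We have $u(0)=u'(0)=0$. Since $L=3K$, the derivative $u'$ increases up to some $s_0>0$ and then decreases to the limit $\log3-1+1/L>0$. Hence $u'\le0$ on $[-1,0]$ and $u'\ge0$ on $[0,\infty)$. It follows that $u\ge0$. ∎

### A.2 Proof of Proposition 1 and Corollary 1

By (2), we may compare one step at a time. Condition on a value of $x^{j-1}$. Write $z=x^j$, $K=K_j$, $\phi=\phi_j$ and $\pi=p(z\mid x^{j-1})$.

*Proof of 1.* For each $z$ with $\pi(z)>0$, let $P_z$ and $Q_z$ be the laws of the score $\phi(z,y)$ under $p(y\mid z)$ and $p(y\mid x^{j-1})$, respectively. Then $P_z\ll Q_z$. By symmetry of the softmax and Lemma 2.1, the contrastive term is at most $\mathbb E_zJ_K(P_z\|Q_z)$.

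Set $L=3K$ and

$$
w(z,y)=\frac{P_z(t)}{\frac1LP_z(t)+(1-\frac1L)Q_z(t)},\qquad t=\phi(z,y),
$$

with $w=0$ when $P_z(t)=0$. For each $z$,

$$\tfrac1L\,\mathbb E_{P_z}w+\big(1-\tfrac1L\big)\mathbb E_{Q_z}w=1.$$

Let $R_j=R_w$, with candidates drawn from $\pi$. Lemma 1 and Lemma 2.2 give

$$
\mathbb E\log\frac{R_w(z\mid y)}{\pi(z)}
\ge\mathcal N_L(w)
\ge\mathbb E_z\,\mathrm{KL}\Big(P_z\,\Big\|\,\tfrac1LP_z+\big(1-\tfrac1L\big)Q_z\Big)
\ge\mathbb E_zJ_K(P_z\|Q_z).
$$

The kernel reads one score for each of its $3K$ candidates. Averaging over $x^{j-1}$ and summing over $j$ proves the claim.

*Proof of 2.* We may assume that $I_{\mathrm{VAR}}>-\infty$. Draw $\omega=(y_2,\dots,y_K)$ independently from $\nu=\nu_j(\cdot\mid x^{j-1})$, and put

$$
w_\omega(z,y)=K\operatorname{softmax}_1\big(\phi(z,y),\phi(z,y_2),\dots,\phi(z,y_K)\big)\in[0,K].
$$

The decoder resamples $L=NK$ candidates with these weights, which takes $NK^2$ critic evaluations. By Jensen's inequality over $\omega$ and Lemma 1.2, its gain is at least $\mathbb E_\omega\mathcal N_L(w_\omega)$.

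Let $\bar w(y)=\mathbb E_{\omega,\,z'\sim\pi}w_\omega(z',y)$. Exchangeability gives $\mathbb E_\nu\bar w=1$. In the denominator of $\mathcal N_L$, the first candidate contributes at most $K/L=1/N$. Applying Jensen's inequality conditionally on $y$,

$$
\mathbb E_\omega\mathcal N_L(w_\omega)\ge\mathbb E\log w_\omega(z,y)-\mathbb E\log\big(1/N+\bar w(y)\big).
$$

The Donsker–Varadhan inequality bounds the last expectation by

$$\mathrm{KL}\big(p(y\mid x^{j-1})\,\|\,\nu\big)+\log(1+1/N).$$

The gain is thus at least term $j$ of $I_{\mathrm{VAR}}$ minus $1/N$. Sum over $j$.

*Proof of 3.* We may assume that $I_{\mathrm{DEC}}>-\infty$. If $R_j=\pi$, both terms vanish. Otherwise let $w(z,y)=R_j(z\mid x^{j-1},y)/\pi(z)$. Its mean under the product of the conditional marginals is at most $1$. Its mean under the joint law is at most $\mathbb E[1/\pi(z)]\le V$. Apply Lemma 1.1 with $K$ candidates for $y$. The contrastive term is at least $\mathbb E\log w-(V-1)/K$. ∎

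*Token form of the decoders.* Before step $j$, insert a subview containing $L-1$ draws from $\pi$ and the true $x^j$ at a uniformly random position. For part 2, include $\omega$ as well. The decoder uses the prior at this inserted step. The next subview reveals the position, which is uniform given the list. Predicting it proportionally to the weights has gain exactly $\mathcal N_L(w)$, the quantity bounded above. This has the form in part 3, with $V=L$.

*Proof of Corollary 1.* Both $p(x^j\mid x^{j-1})$ and $p(y\mid x^{j-1})$ are efficiently samplable, by filling masked coordinates with uniform bits. Run the decoder of part 2 with exact proposals, and fill the remaining coordinates uniformly to obtain $\hat x$. Bayes' rule gives

$$
\Pr[\hat x=x]
=\mathbb E_{x,y}\sum_cR(c\mid y)\,p(x\mid c)
=2^{-n}\,\mathbb E\frac{R(x^N\mid y)}{p(x^N)}
\ge2^{-n}e^{I_{\mathrm{DEMI}}-1}.
$$

The second equality uses the conditional independence of $x^N$ and $y$ given $x$. The inequality uses Jensen's inequality and part 2.

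Polynomial-precision arithmetic implements the sampler to total variation error $2^{-n}/5$. When $I_{\mathrm{DEMI}}\ge0$, the extra nat in the statement absorbs this error. Otherwise a uniform guess suffices. ∎

### A.3 Proof of Proposition 2

*Proof of 1.* Take the decoder of Proposition 1.1. It makes at most $3W$ tests on $y$. Fix its random seed $\omega$, which is independent of its input. The decoder is then a decision tree of depth at most $3W$. Its set $O_\omega$ of possible outputs therefore has at most $\Gamma(3W)$ elements.

For all $c$ and $y$, we have $R(c\mid y)\le\Pr_\omega[c\in O_\omega]$. By Jensen's inequality,

$$
I_{\mathrm{DEMI}}\le\mathbb E\log\frac{R(x^N\mid y)}{p(x^N)}
\le\log\sum_c\max_yR(c\mid y)
\le\log\mathbb E|O_\omega|
\le\log\Gamma(3W).
$$

*Proof of 2.* Choose a tree of depth at most $m$ with $\Gamma(m)$ reached leaves, and one representative for each such leaf. Let $x=y$ be uniform on the representatives. The tree may be very unbalanced, so we reveal each test outcome gradually.

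At a node with test $f$, let $\alpha$ be the probability that $f(y)=1$ given that $y$ reaches the node. If $\alpha\in\{0,1\}$, move on immediately. Otherwise draw $\xi$ uniformly from $[0,\alpha)$ if $f(y)=1$, and uniformly from $[\alpha,1)$ if $f(y)=0$. Reveal the binary digits of $\xi$, one per subview, until their dyadic interval lies on one side of $\alpha$. Then move to the corresponding child. Stop after $N=4m$ digits, padding with uninformative steps if a leaf is reached earlier.

The digits revealed before reaching a node depend on $y$ only through the outcomes at its ancestors. Given those digits, $y$ is uniform on the representatives reaching the node, and $\xi$ is uniform on $[0,1)$. Every digit is therefore conditionally fair.

At least one of the two values of each digit finishes the current node. So the probability of not reaching a leaf is at most

$$\Pr[\mathrm{Bin}(4m,\tfrac12)<m]\le e^{-m/2}.$$

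A leaf identifies $y$, and hence

$$
I(x^N;y)\ge(1-e^{-m/2})\log\Gamma(m). \tag{5}
$$

At step $j$, use the critic $\log w$, where

$$w=\frac{p(x^j\mid x^{j-1},y)}{p(x^j\mid x^{j-1})}\in[0,2].$$

It needs only the test at the current node, so the total cost is at most $4Km$.

On $[0,2]$, we have $(w-1)^2\le3(w\log w-w+1)$. Indeed, the right side minus the left is convex on $[0,3/2]$ with minimum zero at $1$. It is concave on $[3/2,2]$ and positive at $2$.

Write $\mathbb E_\otimes$ for expectation when $x^j$ and $y$ are drawn independently given $x^{j-1}$. Then $\mathbb E_\otimes w=1$, and

$$\mathbb Ew-1=\mathbb E_\otimes(w-1)^2\le3\,I(x^j;y\mid x^{j-1}).$$

By Lemma 1.1, term $j$ is at least $(1-3/K)\,I(x^j;y\mid x^{j-1})$. The chain rule and (5) finish the proof.

*Proof of 3.* Cutting a tree at depth $m$ shows that $\Gamma(m+m')\le\Gamma(m)\Gamma(m')$. Part 1 thus gives the upper bound $3\log\Gamma(W)$. For the lower bound, apply part 2 with $K=6$ and $m=\lfloor W/24\rfloor$. Since $W\le48m$, we have $\log\Gamma(m)\ge\frac1{48}\log\Gamma(W)$.

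*Proof of 4.* If $d=\infty$, then $\Gamma(m)=2^m$ for every $m$.

Suppose that $d<\infty$. Any test splits a set of dimension $d$ into two parts, at least one of which is empty or has dimension at most $d-1$. Otherwise there would be a full tree of depth $d+1$. Induction on $m$ gives

$$\Gamma(m)\le\sum_{i\le d}\binom mi\le(m+1)^d.$$

For tightness, take $\mathcal Y=\mathbb N^d$ with tests $\mathbf 1[y_i=z]$. Testing each coordinate once gives a full tree of depth $d$. In any full tree, the path of positive answers fixes a new coordinate at every step, so the dimension is exactly $d$. Trying $\lfloor m/d\rfloor$ values per coordinate gives $\Gamma(m)\ge(\lfloor m/d\rfloor+1)^d$. Now apply part 2 with $K=\lceil\log W\rceil$ and $m=\lfloor W/(4K)\rfloor$. ∎

### A.4 Proof of Proposition 3

*Proof of 1 and 2.* Each tag determines $s$, and the tags are independent given $s$. Thus $I(x;y)=H(s)=\log q$. The density ratio is $q$ if the secrets agree and zero otherwise. For tags $(u,v)$ and $(u',v')$, the pairing $\hat e$ decides this by checking $\hat e(u,v')=\hat e(v,u')$.

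For part 2, apply Proposition 1.3 to the exact next-bit posteriors, with $V=2$ and $K_j=N$ equal to the bit length of $x$.

*Proof of 3.* By symmetry, suppose that $x$ is decomposed. We will simulate the critics with equality tests on $s$ and apply (3).

**Step 1: each circuit notices few secrets.** This step follows Canetti (1997). Fix a polynomial $t$. Call $s$ *exceptional* for a circuit if its acceptance probability on $\mathrm{Tag}(s)$ differs by more than $1/t(n)$ from its acceptance probability on a uniform tag. We claim that there is a constant $\kappa$ such that, for all large $n$, every circuit of size $t(n)$ has at most $n^\kappa$ exceptional secrets.

If not, there are $n_1<n_2<\cdots$ and circuits of size $t(n_k)$ with more than $n_k^k$ exceptional secrets. At least half of these secrets deviate in the same direction. Take the uniform distribution on them at length $n_k$, and the uniform distribution on $\mathbb Z_q$ at all other lengths. Its largest probability is $n^{-\omega(1)}$. It is distinguished with advantage above $1/t(n)$ infinitely often, contradicting Assumption E.

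**Step 2: bounding the loss.** Put $\delta=1/(2T)$ and $\Delta=\log(2T^2)$. For a vector $v$ of $K_j$ scores, define

$$
\ell_j(v)=\log\big((1-\delta)K_j\operatorname{softmax}_1(v)+\delta\big).
$$

This function is monotone in each coordinate, and its range has length at most $\Delta$. It equals $\log(K_jG_1)$ for the probability vector $G=(1-\delta)\operatorname{softmax}(v)+\delta/K_j$. Since $-\log(1-\delta)\le2\delta$ and $N\le T$,

$$
I_{\mathrm{DEMI}}\le\sum_j\mathbb E\ell_j+1. \tag{6}
$$

**Step 3: a short list for each critic.** Let $M=\lceil2T\Delta\rceil$. Fix $j$ and a value $c$ of $x^j$. Let $F_s$ be the distribution function of $\phi_j(c,\mathrm{Tag}(s))$, and let $F$ be its average over uniform $s$.

For $1\le i\le M$, let $\theta_i$ be the smallest score with $F(\theta_i)\ge i/M$. The $2M$ tests $\mathbf 1[\phi_j\le\theta_i]$ and $\mathbf 1[\phi_j<\theta_i]$ have polynomial size. Apply Step 1 with a polynomial $t$ that bounds both this size and $M$. We obtain a list $\Lambda_c$ of at most $2Mn^\kappa$ secrets, outside which all these tests deviate by at most $1/M$. The constant $\kappa$ depends on the polynomial $T$, but not on the decomposition or the critics.

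Every lower half-line lies between two of these test sets, allowing also the empty and full sets, whose $F$-probabilities differ by at most $1/M$. Hence

$$
\sup_\theta|F_s(\theta)-F(\theta)|\le2/M\qquad\text{for }s\notin\Lambda_c. \tag{7}
$$

**Step 4: simulation.** Given $x^j=c$, generate the candidates of term $j$ by first drawing independent secrets

$$s_1\sim p(s\mid x^j),\qquad s_k\sim p(s\mid x^{j-1})\quad(k\ge2),$$

and then tagging them independently. This gives the correct law because $y$ is independent of the subviews given $s$.

Whenever $s_k\notin\Lambda_c$, replace its score by an independent draw from $F$. The superlevel sets of a monotone function are half-lines. By (7), each replacement therefore changes $\mathbb E\ell_j$ by at most $2\Delta/M$. Over all terms, the total change is at most $2T\Delta/M\le1$.

After replacement, each score is a randomized function of the report

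$$
r_c(s_k)=\begin{cases}s_k,&s_k\in\Lambda_c,\\ \bot,&\text{otherwise.}\end{cases}
$$

By Lemma 2.1, the modified $\mathbb E\ell_j$ is at most the InfoNCE term of the optimal critic based on this report. That critic needs at most $2Mn^\kappa$ equality tests on $s$.

These terms form a decomposed bound for the source $(x,s)$, of cost at most $2TMn^\kappa$. Equations (3) and (6) now give

$$
I_{\mathrm{DEMI}}\le\log(1+6TMn^\kappa)+2=O(\log n).\qquad∎
$$

### A.5 Proof of Proposition 4

Each view determines $U$, and the views are independent given $U$. The MI is therefore the logarithm of the number of $a$-dimensional subspaces, and there are at least $q^{ab}$ of them. The density ratio equals that number if $A^\top B=0$, and is zero otherwise. The pairing tests this condition. This proves 1.

For 2, we use the following published fact (Boneh et al., 2008; Naor & Segev, 2009). Under DDH, for polynomially bounded $b$, the entrywise exponentiation of a uniform invertible $b\times b$ matrix is computationally indistinguishable from that of a uniform rank-one matrix.

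Suppose that $x$ is decomposed. Fix a basis matrix $B_U$ for each $U^\perp$. Then $y=[B_UH]_2$, where $H$ is uniform invertible and independent of $x$ and its subviews. Define $y^*$ in the same way, with $H$ uniform of rank one.

Consider the bounded loss $\ell_j$ of Sec. A.4. Condition on $x^j$ and on the subspaces underlying the $K_j$ candidates. These variables have the same joint law for the sources $(x,y)$ and $(x,y^*)$.

With them hardwired, a polynomial-size circuit approximates $\ell_j$ to within $1/(nT)$ from the $K_j$ independent matrices $[H]_2$. Replace these matrices by rank-one matrices, one at a time. The expectation of the circuit's bounded output changes negligibly. This holds uniformly over the hardwired values, since a nonuniform distinguisher can use the worst choice at each length. Thus $\sum_j\mathbb E\ell_j$ differs by $o(1)$ between the two sources.

For the source $(x,y^*)$, the modified candidates are an exact positive and exact conditional negatives. Lemma 2.1 and the chain rule bound their total by $I(x;y^*)\le I(U;y^*)$.

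Given $U$, the matrix $B_UH$ is uniform over the rank-one matrices with column space in $U^\perp$. These form a fraction $(q^b-1)/(q^{a+b}-1)$ of all rank-one matrices of that shape. Consequently,

$$
I(U;y^*)\le\log\frac{q^{a+b}-1}{q^b-1}=a\log q+o(1).
$$

By (6), $I_{\mathrm{DEMI}}\le a\log q+1+o(1)$. Exchanging the two groups proves the other bound. ∎

### A.6 Proof of Proposition 5

*Proof of 1.* The bound $N\log K$ is immediate. Replace $y$ by $y^*=g(y)+\sigma\zeta$, where $\zeta$ is an independent standard Gaussian vector. Use the critics $\langle f_j(x^j),y^*\rangle/\tau$.

Each score receives independent centered Gaussian noise of variance at most $\sigma^2/\tau^2$. The expected positive score is unchanged. By Jensen's inequality, the expected log denominator rises by at most $\sigma^2/(2\tau^2)$.

The new decomposed bound is at most $I(x;y^*)$, since the conditional InfoNCE inequality also holds for continuous variables. The capacity formula for a Gaussian channel of total power one then gives

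$$
I_{\mathrm{DEMI}}\le\frac D2\log\Big(1+\frac1{D\sigma^2}\Big)+\frac{N\sigma^2}{2\tau^2}
=\frac D2\Big[\log(1+1/v)+u^2v\Big],
$$

where $u=\sqrt N/(\tau D)$ and $v=D\sigma^2$.

Taking $v=1/u$ gives at most $Du=\sqrt N/\tau$. Taking $v=1/(u+u^2)$ gives

$$\frac D2\Big[\log(1+u+u^2)+\frac u{1+u}\Big]\le\frac{3D}2\log(1+u).$$

*Proof of 2.* Let $x=y$ be uniform on $\{1,\dots,M\}^N$, and reveal one coordinate per step. Let $g(y)$ concatenate the $N$ one-hot encodings and divide by $\sqrt N$. Let $f_j$ be the unit vector selecting the revealed value in block $j$.

A matching candidate has score $\beta=1/(\tau\sqrt N)$, and any other candidate has score zero. As $M\to\infty$, each term tends to

$$-\log\big(1/K+(1-1/K)e^{-\beta}\big).$$

Put $z=\max\{e^{-\beta},1/K\}$. If $z\ge1/2$, the argument of the logarithm is at most $(1+z)/2$. This is at most $z^{1/3}$, by concavity and the values at $1/2$ and $1$. If $z\le1/2$, the argument is at most $z(2-z)$. This is also at most $z^{1/3}$, because $z^{2/3}(2-z)$ increases on $[0,1/2]$ and is below one at $1/2$.

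Each limiting term is therefore at least $-\frac13\log z=\frac13\min\{\beta,\log K\}$. Summing over the $N$ steps proves the claim. ∎
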